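# The Price of Pooling in Score-Based Empirical Bayes for Heteroscedastic Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Cui learn the prior of a heteroscedastic Gaussian mixture by whitening the observations, pooling them, and matching the score of the pooled law. Their estimator, SDGM, recovers that score at rate $\mathrm{polylog}(n)/n$. Denoising, however, uses the score of each observation's own marginal. We show that the rate does not extend to these scores, and we determine what replaces it.

We assume fixed dimension, compactly supported priors, well-conditioned covariances and a common diffusion schedule. Fix the support and let $k=\log n/\log\log n$. If finitely many distinct covariances, at least two, occur in fixed proportions, the worst-case risk of SDGM exceeds $1/n$ by a factor of at least $e^{c\sqrt k}$. For exactly two covariances, the factor is $e^{\Theta(\sqrt k)}$ if they commute or are ordered, and $e^{\Theta(k)}$ otherwise. For the worst design with condition number $\kappa$, it is $\kappa^{(1/2+o(1))k}$. The upper bounds require training to start near the observed noise level. The same rates are minimax among estimators that see only the pooled sample. For that class, consistency uniformly over designs is possible exactly when the support radius is $o(\log n)$.

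## 1 Introduction

Measurements in large scientific surveys often come with individual, known error covariances. The standard model for such data is

$$X_i=\theta_i+\Sigma_i^{1/2}Z_i,\qquad \theta_i\overset{\text{iid}}{\sim}G^*,\quad Z_i\overset{\text{iid}}{\sim}\mathcal N(0,I_d),\qquad i=1,\dots,n,\tag{1}$$

with signals independent of noise. The prior $G^*$ is unknown, and the *design* $(\Sigma_i)$ is known. Let $f_{G,\Sigma}$ be the density of $G*\mathcal N(0,\Sigma)$. By Tweedie's formula, the Bayes denoiser is $X_i+\Sigma_i\nabla\log f_{G^*,\Sigma_i}(X_i)$. Empirical Bayes denoising therefore amounts to estimating the *individual scores* $\nabla\log f_{G^*,\Sigma_i}$.

Chen and Cui [2025] introduced score-based diffusion with $G$-modeling (SDGM) as an alternative to the nonparametric maximum likelihood estimator (NPMLE). They handle unequal covariances by forming $Y_i=\Sigma_i^{-1/2}X_i$ and fitting the average of the laws of the $Y_i$. Their Theorem 1 bounds the time-integrated score error by $C(\log n)^{2d+3}/n$ for equal covariances. Their Theorem 2 gives the same bound for unequal covariances, but only for the score of the pooled law. We ask whether it can be strengthened to cover the individual scores.

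There are two obstacles.

(a) *Masking.* Let $d=1$ and $G^*=\delta_{-1}$, with noise standard deviations $1/2$ and $1$. The whitened groups have laws $\mathcal N(-2,1)$ and $\mathcal N(-1,1)$. After pooling, the second group hides the right tail of the first.

(b) *Cancellation.* A change of prior can move the high-order moments of two whitened groups in nearly opposite directions. Their average then barely moves.

### 1.1 Our Methods and Contributions

**Any heteroscedasticity costs more than logarithms.** Masking rules out the rate $\mathrm{polylog}(n)/n$ for every fixed finite design with at least two covariances (Theorem 1).

**One matrix quantity determines the risk.** For support radius $M=o(\sqrt{\log n})$, we bound the risk above and below using a *pooling constant* of the design (Theorem 2). We find its worst-case growth, decide for which pairs of covariances it grows exponentially, and compute its exact exponent for two rotated error ellipses (Theorem 3).

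**Larger supports make pooling much worse.** At $M\asymp\sqrt{\log n}$, SDGM can lose a power of $n$ (Corollary 1). At $M\asymp\log n$, no estimator based on the pooled sample is uniformly consistent (Theorem 4). In both examples, keeping each observation paired with its covariance gives risk $\mathrm{polylog}(n)/n$.

The lower bounds require two steps beyond moment matching. First, the pooled sample is not i.i.d., and we control it by an identity that swaps pairs of observations. Second, the SDGM objective does use the pairing, through its weights. We show that its minimizer nevertheless agrees with a function of the pooled sample up to an error much smaller than $n^{-1/2}$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the supplemental material.

### 1.2 Related Work

**Rates for Gaussian empirical Bayes.** Soloff et al. [2025] prove near-parametric regret for the heteroscedastic NPMLE with compactly supported priors. For equal variances, $d=1$ and fixed support, Chen and Wu [2026] obtain the sharp rate $n^{-1}(\log n/\log\log n)^2$, matching Polyanskiy and Wu [2021]. Liu [2026] gives sharp homoscedastic score rates under tail conditions in every dimension. These results are our benchmarks. None concerns the pooled experiment, for which the only bound we know is that of Chen and Cui.

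**Moments and hidden labels.** Moment matching by duality is classical [Lepski et al., 1999, Cai and Low, 2011]. Our use of Hermite expansions follows Wu and Yang [2020] and Chen and Wu [2026]. Bandeira et al. [2020] use averaged moment tensors when a hidden orthogonal map acts on the signal. Here the hidden maps are positive definite, and the loss comes from resolvent growth of nonnormal matrices, a phenomenon surveyed by Trefethen and Embree [2005]. Han and Niles-Weed [2024] and Liang and Han [2025] bound distances involving unordered independent samples. We need a local bound for perturbations that move all $n$ marginals and nearly cancel, and we prove it directly.

## 2 SDGM and the Pooled Experiment

Write $L=\log n$, $A_i=\Sigma_i^{-1/2}$ and $\operatorname{avg}_i=\frac1n\sum_i$. Let $\varphi$ be the standard normal density and $\mathcal P_M$ the set of probability measures on $[-M,M]^d$. The whitened observations are $Y_i=A_i\theta_i+Z_i$.

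A *pooled estimator* is any function of the design and the unordered sample $\{Y_1,\dots,Y_n\}$.

To define SDGM, take a diffusion coefficient $g$ common to all observations, and index time by $\alpha=\int_0^tg^2$. Let $K_i$ be the density of $\mathcal N(Y_i/\sqrt\alpha,(1-1/\alpha)I)$, and set

$$q_n=\operatorname{avg}_iK_i,\qquad W_n=\operatorname{avg}_i\Sigma_iK_i,\qquad P_\alpha G=\operatorname{avg}_i(A_i/\sqrt\alpha)\#G,\qquad q_G=(P_\alpha G)*\varphi .$$

Here $\#$ denotes pushforward, and dependence on $\alpha$ is suppressed. Put $s_n=\nabla\log q_n$ and $s_G=\nabla\log q_G$. Up to a positive factor, objective (11) of Chen and Cui is

$$\mathcal J_n(G)=\frac1{\alpha_1-\alpha_0}\int_{\alpha_0}^{\alpha_1}\!\!\int(s_G-s_n)^\top W_n(s_G-s_n)\,dx\,d\alpha .\tag{2}$$

As in their theorems, the SDGM estimator $\hat G$ minimizes (2) over $\mathcal P_M$. Any measurable choice of minimizer is allowed.

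## 3 Theoretical Limits

**Assumption 1.** The dimension $d$ and the numbers $0<\underline\sigma<\bar\sigma$ are fixed, and $\kappa=\bar\sigma/\underline\sigma$. The design satisfies $\underline\sigma I\preceq\Sigma_i\preceq\bar\sigma I$. The prior lies in $\mathcal P_M$, where $M\ge1$ may depend on $n$. The training window satisfies $1+1/L\le\alpha_0<\alpha_1\le2$.

For $\tau\in[1,1+2/L]$, the loss of score estimates $\hat s=(\hat s_1,\dots,\hat s_n)$ is

$$\mathfrak F(\hat s,G)=\operatorname{avg}_i\int|\hat s_i-\nabla\log f_{G,\tau\Sigma_i}|^2f_{G,\tau\Sigma_i}.$$

At $\tau=1$ this is, up to constants, the excess squared error of the Tweedie denoiser on fresh observations. The other values of $\tau$ allow a comparison with time-integrated risks. SDGM uses $\hat s_i=\nabla\log f_{\hat G,\tau\Sigma_i}$. Define

$$\mathcal R^{\rm SDGM}=\sup_{G\in\mathcal P_M}\mathbb E_G\mathfrak F(\hat s^{\rm SDGM},G),\qquad \mathcal R^{\rm pool}=\inf_{\hat s\text{ pooled}}\ \sup_{G\in\mathcal P_M}\mathbb E_G\mathfrak F(\hat s,G).$$

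**Convention.** Assumption 1 holds throughout. A statement about $\mathcal R$ applies to both risks. *Upper* bounds on $\mathcal R^{\rm SDGM}$ also assume $\alpha_0\le1+L^{-1/2}$.

Let $k>M^2$ solve

$$(k/M^2)^k=n .$$

For fixed $M$, we have $k\sim\log n/\log\log n$.

For comparison, suppose the design has $r$ distinct covariances and the pairing is kept. Liu [2026, Corollary 3] gives score risk $O(\sigma^d\log^{d+1}(e+N)/N)$ from $N$ observations with unit noise, when $\mathbb Ee^{|\theta|^2/\sigma^2}\le2$ and $\sigma\ge1$. Applying this to each group gives, at $\tau=1$, risk at most

$$C\,rM^d(\log n)^{d+1}/n.\tag{3}$$

**Theorem 1 (Masking).** *Fix $p_0>0$ and a finite set of at least two distinct covariance matrices. Suppose the design takes its values in this set, each with frequency at least $p_0$. There is $c>0$ such that, whenever $L/M^2$ is sufficiently large,*

$$\mathcal R\ge n^{-1}\exp(cM\sqrt k).$$

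For a general design, let $S_j=\operatorname{avg}_iA_i^{\otimes j}$ act on symmetric $j$-tensors, with the Frobenius norm. Define the *pooling constants*

$$\lambda_j=\max_{v\ne0}\frac{\operatorname{avg}_i|A_i^{\otimes j}v|^2}{|S_jv|^2}\ge1,\qquad \Lambda(x)=\max_{1\le j\le x}\lambda_j .$$

**Theorem 2 (General designs).** *There is $C=C(d,\underline\sigma,\bar\sigma)$ with the following property. For each $\varepsilon\in(0,1)$, whenever $L/M^2$ is sufficiently large, every design satisfies*

$$e^{-CM\sqrt k}\,\frac{\Lambda((1-\varepsilon)k)}n\le\mathcal R\le e^{CM\sqrt k}\,\frac{\Lambda((1+\varepsilon)k)}n .$$

*The lower bound persists if the supremum is restricted to priors within total variation distance $n^{-\varepsilon/3}$ of any given member of $\mathcal P_M$.*

Call two covariance matrices *ordered* if their difference is semidefinite.

**Theorem 3 (The pooling constant).**

*(a) Every design has $\lambda_j\le\kappa^{j/2}$. If a fraction $p\in[\kappa^{-j/2},2\kappa^{-j/2}]$ of the covariances equal $\underline\sigma I$ and the rest equal $\bar\sigma I$, then $\lambda_j\ge\kappa^{j/2}/9$.*

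*(b) Suppose the design takes two fixed values, each with frequency at least $p_0>0$. If they commute or are ordered, then $\lambda_j\le C$ for all $j$. Otherwise $\Lambda(x)\ge e^{cx}$ for all large $x$. The constants depend only on the two matrices and $p_0$.*

*(c) Let $d=2$. Suppose the design takes two values, each with frequency $1/2$ and eigenvalues $\underline\sigma,\bar\sigma$, whose major axes meet at angle $\vartheta\in(0,\pi/2]$. Put*

$$\gamma=\log\frac{1+\rho\cos\vartheta}{1-\rho\cos\vartheta},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Then $\lambda_j\le1+e^{\gamma j}$ for all $j$, and $\lambda_j\ge c_{\kappa,\vartheta}\,e^{\gamma j}/j$ for odd $j$.*

**Corollary 1.** *For fixed $M$ and $n\to\infty$, the risk is as follows.*

| Design | $\log(n\mathcal R)$ |
|---|---|
| As in Theorem 3(b), distinct values that commute or are ordered | $\Theta\big(\sqrt{\log n/\log\log n}\big)$ |
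| As in Theorem 3(b), values that neither commute nor are ordered | $\Theta(\log n/\log\log n)$ |
| As in Theorem 3(c) | $(\gamma+o(1))\log n/\log\log n$ |
| Worst design for each $n$ | $(\tfrac12\log\kappa+o(1))\log n/\log\log n$ |

*Moreover, for each pair in the second row there are $c,c'>0$ such that $M=c\sqrt{\log n}$ gives $\mathcal R\ge n^{-1+c'}$ for all large $n$.*

Note that $\gamma\to\frac12\log\kappa$ as $\vartheta\downarrow0$, although $\vartheta=0$ is homoscedastic. A small fixed rotation of one error ellipse is asymptotically almost as costly as the worst design.

The lower bounds in Theorems 1 and 2 are proved for the average risk of two priors that do not depend on $\tau$. They can therefore be integrated over $\tau\in[1+1/L,1+2/L]$, at the cost of a factor $L$. In particular, when $\alpha_0=1+1/L$ and $\alpha_1\ge1+2/L$, the time-integrated bound (12) of Chen and Cui does not extend to the individual heteroscedastic scores with any power of the logarithm.

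**Theorem 4 (Threshold for consistency).** *The supremum of $\mathcal R^{\rm pool}$ over designs tends to zero if and only if $M=o(\log n)$. For each $c_0>0$ and all large $n$, some design with $O(\log n)$ distinct scalar covariances has $\mathcal R^{\rm pool}\ge c(c_0)>0$ whenever $M\ge c_0\log n$.*

By (3), the same design admits risk $\mathrm{polylog}(n)/n$ at $M=c_0\log n$ and $\tau=1$ when the pairing is kept.

## 4 Discussions, Limitations, and Future Work

The pooled score can be learned at a near-parametric rate even when the pooled sample is much less informative about the scores used for denoising. Our results therefore do not contradict the theorem of Chen and Cui. They show that its restriction to the pooled law is necessary. In the regime of Theorem 2, SDGM is close to the best pooled estimator, so the loss comes from pooling itself.

**Limitations.** We study the objective that Chen and Cui analyze. Their experiments use a conditional variant that keeps each observation with its covariance, and our lower bounds do not apply to it. This gives a statistical reason to avoid full pooling, in addition to their computational one. Theorem 4 concerns pooled estimators only, since our reduction of SDGM to that class needs $L/M^2$ large. All bounds are asymptotic and assume a common diffusion schedule.

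**Open problems.** We do not determine the constant multiplying $\sqrt k$ in the first row of Corollary 1. Classifying the growth of $\lambda_j$ for three or more covariances also remains open.

## References

- A. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- G. Chen and Y. Cui. Score-based diffusion modeling for nonparametric empirical Bayes in heteroscedastic Gaussian mixtures. *NeurIPS*, 2025.
- J. Chen and Y. Wu. Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
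- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.
- J. Liu. Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249, 2026.
- Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.
- J. Soloff, A. Guntuboyina and B. Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *JRSS B*, 2025.
- L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.
- A. Wibisono, Y. Wu and K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.
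- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

# Supplemental Material

## A Proofs of Results in Section 3

In A.1–A.6, limits are taken as $L/M^2\to\infty$. They are uniform in the design, the priors, $\alpha_0$, $\alpha_1$ and $\tau$. Constants depend only on $d,\underline\sigma,\bar\sigma$, except that in A.5 they also depend on the fixed matrices and $p_0$.

The definition of $k$ gives $M^2=o(k)$, $k=o(L)$, and eventually $k\ge L/\log L$. Write $\Gamma=e^{CM\sqrt k}$, where $C$ may change between occurrences. Then $\Gamma$ absorbs factors $L^C$ and $e^{CM^2}$, and both $\Gamma$ and $C^k$ are $n^{o(1)}$.

Write $a\lessapprox b$ if $a\le\Gamma(b+n^{-10})$, and $a\approx b$ if this holds in both directions. Let $\mathbb B=\{x:|x|\le20\sqrt L\}$.

### A.1 Control of Fisher divergence by moments

For a compactly supported signed or vector measure $\nu$, put $m_j(\nu)=\int u^{\otimes j}d\nu$ and

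$$F_\nu(x)=\frac{\nu*\varphi}{\varphi}(x)=\int e^{\langle x,u\rangle-|u|^2/2}d\nu(u),\qquad \|\nu\|^2=\int|F_\nu|^2\varphi=\sum_{j\ge0}\frac{|m_j(\nu)|^2}{j!}.$$

The last sum is the decomposition by Hermite degree.

Call $\nu$ *tame* if it is supported in $\{|u|\le CM\}$ and has total variation at most $e^{CM^2}$. Call a weight $w$ *tame* if $|\log w(x)|\le CM(M+|x|)$. A tame weight is $n^{\pm o(1)}$ on $\mathbb B$ and satisfies $\int_{\mathbb B^c}w\varphi\le n^{-100}$. If $P$ is a tame probability measure, then $F_P$ is a tame weight and $|\nabla\log F_P|\le CM$.

For tame $\nu$ and fixed $b,C>0$, the inequality $j!\ge(j/e)^j$ and the definition of $k$ give

$$\sum_{j>bk}C^j|m_j(\nu)|^2/j!\le n^{-b+o(1)}.\tag{4}$$

The spectra of $A_i^{\otimes j}$ and $S_j$ lie in $[\bar\sigma^{-j/2},\underline\sigma^{-j/2}]$. Truncating at degree $30k$ therefore shows, for $\alpha\in[1,2]$ and $\nu'=(A_i/\sqrt\alpha)\#\nu$ or $\nu'=P_\alpha\nu$, that

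$$\|\nu'\|^2\le n^{o(1)}(\|\nu\|^2+n^{-10}),\qquad \|\nu\|^2\le n^{o(1)}(\|\nu'\|^2+n^{-10}).\tag{5}$$

**Lemma 1.** *Let $\nu$, $w$ and the probability measures $P,Q$ be tame.*

*(a) $\int|F_\nu|^2w\varphi\approx\|\nu\|^2$.*

*(b) If $\nu$ is scalar with total mass zero, then $\int|\nabla(F_\nu/F_P)|^2w\varphi\approx\|\nu\|^2$. Also $\int|\nabla\log(F_Q/F_P)|^2w\varphi\approx\|Q-P\|^2$.*

*(c) $\sup_{\mathbb B}(|F_\nu|^2+|\nabla F_\nu|^2)\le n^{o(1)}(\|\nu\|^2+n^{-10})$.*

*The integrals may be restricted to $\mathbb B$.*

*Proof.* The last assertion holds because each integrand is at most a tame weight times $\varphi$.

(a) Gaussian hypercontractivity [Janson, 1997] gives $\|F_\nu\|_{L^p(\varphi)}^2\le\sum_j(p-1)^j|m_j|^2/j!$ for $p\ge2$. Take $p=2+2\delta$ with $\delta=M/\sqrt k$. By (4), the right side is $\lessapprox\|\nu\|^2$. Also $\|w\|_{L^{1+1/\delta}(\varphi)}\le e^{CM^2/\delta}=\Gamma$. Hölder's inequality gives the upper bound.

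For the lower bound we may assume $\|\nu\|^2\ge n^{-10}$. Apply the upper bound to $1/w$ in

$$\|\nu\|^4\le\int|F_\nu|^2w\varphi\int|F_\nu|^2w^{-1}\varphi .$$

(b) We have $\nabla F_\nu=F_{u\nu}$, and $\|u\nu\|^2=\sum_jj|m_j|^2/j!\lessapprox\|\nu\|^2$ by (4). The upper bound follows from (a) and

$$|\nabla(F_\nu/F_P)|\le(|\nabla F_\nu|+CM|F_\nu|)/F_P .$$

For the lower bound, note that $F_P\nabla F_\nu-F_\nu\nabla F_P=F_{\nu'}$. Here $\nu'$ is the image of $(u-u')e^{\langle u,u'\rangle}\nu(du)P(du')$ under addition, which is tame. By (a), it suffices to treat $w=1$.

Let $a=\int(F_\nu/F_P)\varphi$, so that $|a|\le e^{CM^2}$. Part (a) and the Gaussian Poincaré inequality give

$$\|\nu-aP\|^2\lessapprox\int(F_\nu/F_P-a)^2\varphi\le\int|\nabla(F_\nu/F_P)|^2\varphi .$$

The zeroth moment gives $|a|\le\|\nu-aP\|$, and $\|P\|\le e^{CM^2}$. Hence $\|\nu\|\le\Gamma\|\nu-aP\|$, proving the first claim. The second follows from $\nabla\log(F_Q/F_P)=(F_P/F_Q)\nabla(F_{Q-P}/F_P)$.

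(c) For $0<r<1$, Mehler's formula reads

$$\sum_{a\in\mathbb N^d}r^{|a|}\mathrm{He}_a(x)^2/a!=(1-r^2)^{-d/2}e^{r|x|^2/(1+r)}.$$

Cauchy–Schwarz and (4) give $|F_\nu|^2\le C_rn^{400r}(r^{-30k}\|\nu\|^2+n^{-10})$ on $\mathbb B$. The constant $r$ is arbitrarily small. Apply the same bound to $u\nu$. ∎

We also need measures with prescribed moments. Let $p$ be a polynomial of degree at most $J$, $J\ge1$, with $|p|\le1$ on $[-M,M]^d$. Expanding $p(M\,\cdot)$ in products of Chebyshev polynomials shows that its monomial coefficients have $\ell^1$ norm at most $C^J$. By the Hahn–Banach and Riesz theorems, any symmetric tensors $v_0,\dots,v_J$ are thus the moments of a signed measure $\mu$ on the cube with

$$\|\mu\|_{\rm TV}\le C^J\max_j|v_j|/M^j.\tag{6}$$

### A.2 Control of the objective

Fix a reference prior $G_0\in\mathcal P_M$. Write $q=q_{G_0}=\mathbb E_{G_0}q_n$, $s=s_{G_0}$ and $W=\mathbb E_{G_0}W_n$. Let $\iint$ denote integration over $\mathbb B$ followed by averaging over $\alpha\in[\alpha_0,\alpha_1]$. Define

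$$\Xi=\iint\frac{|q_n-q|^2+|\nabla q_n-\nabla q|^2+|W_n-W|^2}{q},\qquad E=\{\max_i|Y_i|\le10\sqrt L\}.$$

The next lemma is a version of the smoothed empirical score bounds of Wibisono et al. [2024] and Chen and Cui [2025]. It also uses the latter's basic inequality.

**Lemma 2.** *(a) Every prior in $\mathcal P_M$ gives $\mathbb P(E^c)\le n^{-20}$, and $\mathbb E_{G_0}\Xi\le L^C/n$. If $G_1\in\mathcal P_M$ and $\|G_1-G_0\|^2\le n^{-1+o(1)}$, then $\mathbb E_{G_1}\Xi\le n^{-1+o(1)}$.*

*(b) On $E$, the region $\mathbb B^c$ contributes at most $n^{-20}$ to $\mathcal J_n(G)$ for every $G\in\mathcal P_M$. Moreover, on $E$,*

$$\iint q_n|s_n-s|^2+\iint\frac{|W_n-Wq_n/q|^2}{q_n}\le L^C\Xi,\tag{7}$$

$$\operatorname{avg}_\alpha\|P_\alpha(\hat G-G_0)\|^2\lessapprox\Xi.\tag{8}$$

*Proof.* (a) The first claim is a Gaussian tail bound. Since $1-1/\alpha\ge1/(L+1)$, we have $K_i^2+|\nabla K_i|^2\le L^CK_i$. Under a prior $G$, the pointwise variances of $q_n$, $\nabla q_n$ and $W_n$ are therefore at most $L^Cq_G/n$. As $\operatorname{vol}\mathbb B\le L^C$, this proves the bound under $G_0$.

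Under $G_1$, we have $q_{G_1}/q\le n^{o(1)}$ on $\mathbb B$. The biases there are at most $n^{-1/2+o(1)}q$, by (5) and Lemma 1(c).

(b) On $E$, we have $|s_n|+|s_G|\le L^C(1+|x|)$. Each $K_i$ is centered within $10\sqrt L$ of the origin and has covariance at most $I/2$. This gives the claim about $\mathbb B^c$.

For (7), split $\mathbb B$ in two. Where $q_n\ge q/2$, use

$$q_n(s_n-s)=\nabla(q_n-q)-s(q_n-q),\qquad |W_n-Wq_n/q|\le|W_n-W|+C|q_n-q|.$$

Where $q_n<q/2$, both integrands are at most $L^Cq$, and $q\le4(q_n-q)^2/q$.

Since $\mathcal J_n(\hat G)\le\mathcal J_n(G_0)$, the triangle inequality gives

$$\underline\sigma\iint q_n|s_{\hat G}-s|^2\le4\mathcal J_n(G_0)\le L^C(\Xi+n^{-20}).$$

Because $|s_{\hat G}-s|\le CM$, the same splitting lets us replace $q_n$ by $q$ on the left. Lemma 1(b) now gives (8). ∎

### A.3 Control of the unordered sample

**Lemma 3 (Swapping).** *For $b\in[0,1]$, let $Y_1,\dots,Y_n$ be independent with densities $f_{i,b}=f_{i,0}+bh_i$. Suppose $f_{i,b}\ge\psi\ge0$ and $c_\psi=\int\psi>0$. Let $g_i$ satisfy $\int g_i=0$ and $\sum_ig_i=\sum_ih_i$. Then the total variation distance between the laws of the unordered sample at $b=0$ and $b=1$ is at most*

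$$\sup_b\Big(\sum_i\int\frac{g_i^2}{f_{i,b}}\Big)^{1/2}+\Big(\frac4{c_\psi}\operatorname{avg}_i\int\frac{(h_i-g_i)^2}{\psi}\Big)^{1/2},\tag{9}$$

*with the convention $0/0=0$.*

*Proof.* Assume (9) is finite. Let $H$ be a symmetric function of the sample with values in $[0,1]$. Write $f_i=f_{i,b}$ and $e_i=h_i-g_i$. Then

$$\frac d{db}\mathbb EH=\mathbb E\Big[H\sum_i\frac{g_i+e_i}{f_i}(Y_i)\Big].$$

By independence and Cauchy–Schwarz, the $g_i$ contribute at most the first term of (9).

Put $\chi=\psi/c_\psi$ and $r_j=\chi/f_j-1$. The variable $r_j(Y_j)$ is centered, with variance at most $1/c_\psi$. Exchanging the integration variables $y_i$ and $y_j$ gives

$$\mathbb E\Big[H\,\frac{e_i}{f_i}(Y_i)\,\frac\chi{f_j}(Y_j)\Big]=\mathbb E\Big[H\,\frac{e_i}{f_j}(Y_j)\,\frac\chi{f_i}(Y_i)\Big].$$

This is trivially true for $i=j$ as well. Sum over $i,j$, divide by $n$ and use $\sum_ie_i=0$. The result is

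$$\mathbb E\Big[H\sum_i\frac{e_i}{f_i}(Y_i)\Big]=\mathbb E[HU],\qquad U=\frac1n\sum_{i\ne j}\frac{e_j-e_i}{f_i}(Y_i)\,r_j(Y_j).$$

Each summand is a product of independent centered variables. Summands with different sets $\{i,j\}$ are therefore orthogonal, and

$$\mathbb EU^2\le\frac2{c_\psi n^2}\sum_{i,j}\int\frac{(e_j-e_i)^2}\psi=\frac4{c_\psi}\operatorname{avg}_i\int\frac{e_i^2}\psi .$$

Integrate over $b$ and take the supremum over $H$. ∎

For priors in $\mathcal P_M$, we may take $\psi=\varphi\,e^{-CM(M+|x|)}$. Then $c_\psi\ge e^{-CM^2}$.

### A.4 Reduction to two priors

**Lemma 4.** *Suppose the laws of the pooled sample under $G_0,G_1\in\mathcal P_M$ are within total variation distance $1/2$. Put*

$$D^2=\operatorname{avg}_i\int\Big|\nabla\log\frac{f_{G_1,\tau\Sigma_i}}{f_{G_0,\tau\Sigma_i}}\Big|^2\min(f_{G_0,\tau\Sigma_i},f_{G_1,\tau\Sigma_i}).$$

*For all $n$ and $M$, every pooled estimator satisfies $\sum_{b=0,1}\mathbb E_{G_b}\mathfrak F(\hat s,G_b)\ge D^2/20$. SDGM eventually satisfies the same bound if $\|G_1-G_0\|^2\le n^{-1+o(1)}$ and $D^2\ge n^{-1.1}$.*

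*Proof.* Measure distances between score vectors in the weighted $L^2$ norm defining $D$. The loss under either prior dominates the squared distance to its scores. For a pooled estimator, the two probabilities of an error of at least $D/2$ sum to at least $1/2$. This proves the first claim.

For SDGM, we construct a nearby pooled estimator $\tilde G$. By Lemma 2(a), the event $E\cap\{\Xi\le n^{-0.99}\}$ has probability $1-o(1)$ under both priors. Work on this event. By (8) and (5), $\hat G$ belongs to the convex, weakly compact set

$$\mathcal C=\{G\in\mathcal P_M:\|G-G_0\|\le n^{-0.49}\}.$$

Put $u_G=q_G/q-1$, which is affine in $G$. By (5) and Lemma 1(c), uniformly on $\mathcal C\times\mathbb B$,

$$|u_G|+|\nabla u_G|\le n^{-0.49+o(1)},\qquad s_G-s=\frac{\nabla u_G}{1+u_G}=\nabla u_G+O(n^{-0.98+o(1)}).$$

Up to $O(n^{-20})$,

$$\mathcal J_n(G)-\mathcal J_n(G_0)=\iint(s_G-s)^\top W_n(s_G-s)-2\iint(s_G-s)^\top W_n(s_n-s).$$

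We make three replacements, bounding each error by Cauchy–Schwarz and (7).

1. Replace $s_G-s$ by $\nabla u_G$. The error is at most $n^{-1.47+o(1)}+n^{-0.98+o(1)}\Xi^{1/2}$.
2. In the first integral, replace $W_n$ by $W$. The error is at most $n^{-0.98+o(1)}\Xi^{1/2}$.
3. In the second integral, replace $W_n$ by $Wq_n/q$. The error is at most $n^{-0.49+o(1)}\Xi$.

Hence $|\mathcal J_n(G)-\mathcal J_n(G_0)-Q(G)|\le n^{-1.4}$ on $\mathcal C$, where

$$Q(G)=\iint\nabla u_G^\top W\nabla u_G-2\iint\nabla u_G^\top\frac Wq(\nabla q_n-sq_n).$$

The convex quadratic $Q$ depends on the data only through $q_n$. A measurable minimizer $\tilde G$ of $Q$ over $\mathcal C$ can thus be chosen as a function of the pooled sample. Its first-order optimality condition, followed by $\mathcal J_n(\hat G)\le\mathcal J_n(\tilde G)$, gives

$$\underline\sigma\iint q\,|\nabla u_{\hat G}-\nabla u_{\tilde G}|^2\le Q(\hat G)-Q(\tilde G)\le2n^{-1.4}.$$

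By Lemma 1(b) and (5), $\|\hat G-\tilde G\|^2\le n^{-1.4+o(1)}$. The same two facts show that their individual scores are within distance $n^{-0.7+o(1)}=o(D)$.

Apply the first paragraph to $\tilde G$. The two probabilities that SDGM errs by at least $D/3$ then sum to at least $1/2-o(1)$. ∎

### A.5 Proof of Theorem 1

Let $A_1,\dots,A_r$ now denote the distinct whitening matrices, with group sizes $n_1,\dots,n_r$. For a generic unit vector $\omega$, the numbers $|A_l\omega|$ are distinct, and $(A_{l'}-A_l)A_l\omega\ne0$ for $l\ne l'$. Relabel so that $|A_1\omega|$ is largest. Put

$$v=(A_2-A_1)A_1\omega,\qquad\theta_0=Mv/|v|,\qquad a_l=A_l\theta_0,\qquad z=\zeta\sqrt k,$$

where $\zeta>0$ is a small constant. Since $z/M\to\infty$,

$$|zA_1\omega-a_1|^2-|zA_1\omega-a_2|^2=2zM|v|+O(M^2)\ge zM|v|.\tag{10}$$

**A perturbation that imitates a distant atom.** Let $J=\lfloor k/2\rfloor$. By (6), some signed measure $\mu_0$ on the cube has the moments of $\delta_{z\omega}-\delta_{\theta_0}$ up to degree $J$, with

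$$\|\mu_0\|_{\rm TV}\le(Cz/M)^J=n^{1/4+o(1)}.$$

For $A\in\{A_l,A_l/\sqrt\tau\}$ and $|a|\le CM$, define

$$N(A,a)=\int\frac{((A\#\mu_0)*\varphi)^2}{\varphi(\cdot-a)}=\sum_j\frac1{j!}\Big|\int(A\theta-a)^{\otimes j}d\mu_0\Big|^2 .$$

The terms with $j>J$ sum to at most

$$(Cz/M)^{2J}\sum_{j>J}\frac{(CM)^{2j}}{j!}\le2(C'z^2/J)^J\le1$$

when $\zeta$ is small. The same tail bound holds with $\delta_{z\omega}-\delta_{\theta_0}$ in place of $\mu_0$. For that measure, the full sum is $e^{|zA\omega-a|^2}+O(e^{CzM})$. Therefore

$$N(A,a)=(1+o(1))\,e^{|zA\omega-a|^2}.\tag{11}$$

Set $\mu=\eta\mu_0$, where $\eta^2=e^{-|zA_1\omega-a_2|^2}/(nL)$. Its positive and negative parts have a common mass $w\le n^{-1/4+o(1)}$. Define

$$G_0=(1-w)\delta_{\theta_0}+\mu_-,\qquad G_1=(1-w)\delta_{\theta_0}+\mu_+ .$$

By (11) and (5), $\|G_1-G_0\|^2\le n^{-1+o(1)}$.

**The pooled samples are close.** Along the segment from $G_0$ to $G_1$, group $l$ has density at least $\varphi(\cdot-a_l)/2$ and perturbation $h_l=(A_l\#\mu)*\varphi$. In Lemma 3, assign the first group's perturbation to the second group:

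$$g_1=0,\qquad g_2=h_2+(n_1/n_2)h_1,\qquad g_l=h_l\quad(l>2).$$

The square of the first term of (9) is at most

$$Cn\eta^2\Big(N(A_1,a_2)+\sum_{l\ge2}N(A_l,a_l)\Big)\le C/L,$$

because $|A_l\omega|<|A_1\omega|$ for $l\ge2$. The second term is at most $n^{-1/2+o(1)}$, by Lemma 1(a) and (5).

**The scores of the first group differ.** In the coordinates $A_1(x-\theta_0)/\sqrt\tau$, its two densities are $F_0\varphi$ and $F_1\varphi$. We have $F_b\ge1/2$ everywhere and $F_b=1+o(1)$ on $\mathbb B$. The function $F_1-F_0$ has $\varphi$-mean zero. By (10), (11) and $(\tau-1)z^2=o(1)$,

$$V:=\int(F_1-F_0)^2\varphi=\eta^2N(A_1/\sqrt\tau,a_1/\sqrt\tau)\ge(1-o(1))\frac{e^{zM|v|}}{nL}.$$

On $\mathbb B$, $\log(F_1/F_0)=(1+o(1))(F_1-F_0)$, and the contribution of $\mathbb B^c$ is negligible. Hence $\operatorname{Var}_\varphi\log(F_1/F_0)=(1+o(1))V$. The Gaussian Poincaré inequality gives $D^2\ge cV$. Since $\log L=o(M\sqrt k)$, Lemma 4 proves the theorem. ∎

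### A.6 Proof of Theorem 2

For $G,G'\in\mathcal P_M$ and $\nu=G'-G$, whitening and Lemma 1(b) give

$$\mathfrak F(\text{scores of }G',G)\approx\sum_j\frac{\tau^{-j}}{j!}\operatorname{avg}_i|A_i^{\otimes j}m_j(\nu)|^2.\tag{12}$$

The same holds for $D^2$, since the minimum of two tame weights is tame.

**Upper bound.** Apply Lemma 2 with $G_0=G^*$, and put $\nu=\hat G-G^*$. We have

$$\|P_\alpha\nu\|^2=\sum_j\alpha^{-j}|S_jm_j(\nu)|^2/j!.$$

At least a fraction $1/k$ of the training window lies below $\alpha_0+1/k$. Since $\alpha_0\le1+L^{-1/2}$, it follows that $\operatorname{avg}_\alpha\alpha^{-j}\ge\Gamma^{-1}$ for $j\le2k$. On $E$, (8) therefore gives

$$\sum_{j\le2k}|S_jm_j(\nu)|^2/j!\lessapprox\Xi.$$

Split (12) at degree $(1+\varepsilon)k$ and use (4) for the tail:

$$\mathfrak F\le\Gamma\Lambda((1+\varepsilon)k)(\Xi+n^{-10})+n^{-1-\varepsilon+o(1)}.$$

Off $E$, the loss is at most $CM^2$. Taking expectations proves the bound for SDGM. Replacing $W_n$ by $q_nI$ in (2) gives a pooled estimator, and the same proof applies to it.

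**Lower bound.** Choose $j\le(1-\varepsilon)k$ attaining $\Lambda((1-\varepsilon)k)$, and $v$ attaining $\lambda_j$. Normalize $v$ so that

$$|S_jv|^2/j!=e^{-C_1M\sqrt k}/n,$$

where $C_1$ is a large constant. By (6), there is a measure $\mu$ on the cube whose moments up to degree $\lceil30k\rceil$ vanish, except that $m_j(\mu)=v$. It satisfies

$$\|\mu\|_{\rm TV}\le C^k(k/M^2)^{j/2}n^{-1/2}\le n^{-\varepsilon/2+o(1)}.$$

By (4), $\|\mu\|^2\le n^{-1+o(1)}$ and $\|P_1\mu\|^2\le2e^{-C_1M\sqrt k}/n$.

Given $G^\circ\in\mathcal P_M$, let $w$ be the common mass of $\mu_\pm$, and put

$$G_0=(1-w)G^\circ+\mu_-,\qquad G_1=(1-w)G^\circ+\mu_+ .$$

Apply Lemma 3 with every $g_i$ equal to $(P_1\mu)*\varphi$. By Lemma 1(a), the square of the first term of (9) is at most $n\Gamma(\|P_1\mu\|^2+n^{-10})$. This tends to zero when $C_1$ is large. The second term is at most $n^{-1/2+o(1)}$.

Finally, (12) and $\tau^j\le e^2$ give $D^2\ge\Gamma^{-1}\lambda_j/n$. Lemma 4 completes the proof. ∎

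### A.7 Proofs of Theorem 3 and Corollary 1

**Part (a).** Positivity gives

$$\operatorname{avg}_i|A_i^{\otimes j}v|^2\le\underline\sigma^{-j/2}\langle v,S_jv\rangle\le\kappa^{j/2}|S_jv|^2.$$

For the stated design, $\lambda_j=(p\kappa^j+1-p)/(p\kappa^{j/2}+1-p)^2\ge\kappa^{j/2}/9$.

**Part (b).** Let the two whitening matrices $A_1,A_2$ have frequencies $p,1-p$. Put $a=(1-p)/p$ and $B=A_2A_1^{-1}$, and let $T_j$ be $B^{\otimes j}$ restricted to symmetric tensors. Substituting $A_1^{\otimes j}v$ for $v$ shows that

$$\lambda_j\asymp1+\|R_j\|^2,\qquad R_j=(I+aT_j)^{-1}.$$

The matrix $B$ is similar to $A_1^{-1/2}A_2A_1^{-1/2}$, so it is diagonalizable with positive eigenvalues. It is symmetric exactly when the covariances commute. They are ordered exactly when $\|B\|\le1$ or $\|B^{-1}\|\le1$. Exchanging the groups replaces $B$ by $B^{-1}$. Write $V=\ker(B-I)$.

*Bounded cases.* If $B$ is symmetric, then $\|R_j\|\le1$.

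If $\|B\|\le1$, then $V=\ker(B^\top-I)$. Thus $V^\perp$ is invariant, and $B'=B|_{V^\perp}$ has spectrum in $(0,1)$. The operator $T_j$ is an orthogonal sum of copies of the symmetric powers $T'_i$ of $B'$, with $i\le j$. Fix $N$ with $\|B'^N\|<1$. For all large $i$, we have $\|(aT_i')^N\|\le1/2$, so the Neumann series bounds $(I+aT_i')^{-1}$ uniformly. The finitely many remaining inverses are bounded as well.

*Exponential growth.* Now let $B$ be nonsymmetric, with $\|B\|>1$ and $\|B^{-1}\|>1$. It has nonorthogonal eigenvectors $u_1,u_2$ with eigenvalues $\beta_1>\beta_2$. After exchanging the groups if necessary, $\beta_2<1$. Let $\beta_3$ be the largest eigenvalue of $B$.

*Case 1: $\beta_3>1$, or the pair can be chosen with $\beta_1=1$.* Choose orthonormal $e_1,e_2$ and rescale so that $u_1=e_1$ and $u_2=e_2-te_1$, with $t\ne0$. If $\beta_1<1$, choose a unit vector $e_3\perp e_1,e_2$ with $Be_3-\beta_3e_3\in\operatorname{span}(e_1,e_2)$. If $\beta_1\ge1$, omit $e_3$ and take $h=0$ below.

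Identify symmetric tensors with homogeneous polynomials. The monomials $e_1^le_2^me_3^h$ of degree $j$ are orthogonal, with squared norms $l!\,m!\,h!/j!$. Put $\eta=\beta_1/\beta_2$ and $\xi=a\beta_1^l\beta_2^m\beta_3^h$. Modulo lower powers of $e_3$,

$$R_j(e_1^le_2^me_3^h)=\sum_{s=0}^m\binom ms\frac{t^s\,u_1^{l+s}u_2^{m-s}e_3^h}{1+\xi\eta^s}.$$

Expand $u_2=e_2-te_1$. For $1\le r\le m$, the entry of $R_j$ from the normalized monomial $e_1^le_2^me_3^h$ to the normalized monomial $e_1^{l+r}e_2^{m-r}e_3^h$ is

$$t^r\sqrt{\binom mr\binom{l+r}r}\;\Delta,\qquad\Delta=\sum_{s=0}^r\binom rs\frac{(-1)^{r-s}}{1+\xi\eta^s}.\tag{13}$$

Let $y=\xi\eta^r$ and $\delta=1-1/\eta$. If $y\le\delta^r/4$, geometric series give

$$|\Delta|=\Big|\sum_{i\ge1}(-\xi)^i(\eta^i-1)^r\Big|\ge y\delta^r-2y^2\ge y\delta^r/2.$$

Fix a large integer $N$ and take $l=Nr$. Let $h\ge0$ be least with $\beta_1^l\beta_3^h\ge1$. Then let $m\ge r$ be least with $y\le\delta^r/4$. Minimality gives $y\ge\min(a\beta_2^r,\beta_2\delta^r/4)$. Hence $|\Delta|\ge C^{-r}$, with $C$ independent of $N$.

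Since $\binom{l+r}r\ge N^r$, the entry (13) has modulus at least $2^r$ when $N$ is large enough. Its degree is $l+m+h\le C_Nr$. This holds for every $r$, so $\Lambda$ grows exponentially.

*Case 2: otherwise.* Then $\beta_3\le1$, and $V$ is orthogonal to the other eigenspaces. So $B'=B|_{V^\perp}$ has spectrum in $(0,1)$ and norm greater than one. Let $\varrho=\max_{r\ge0}\|B'^r\|>1$, and choose $r_0$ and unit vectors $x,y\in V^\perp$ with $B'^{r_0}x=\varrho y$.

For $r\ne r_0$, we have $|\langle y,B'^rx\rangle|<\varrho$. Indeed, equality would force $B'^rx=\pm B'^{r_0}x$, which the spectrum excludes. Since $\|B'^r\|$ decays geometrically, as $j\to\infty$,

$$\langle y^{\otimes j},R_jx^{\otimes j}\rangle=\sum_{r\ge0}(-a)^r\langle y,B'^rx\rangle^j=(1+o(1))(-a)^{r_0}\varrho^j .$$

**Part (c).** Use coordinates that bisect the two major axes, and let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The matrix $\bar A=(A_1+A_2)/2$ is diagonal. After ordering the coordinates and groups, $\bar A_{11}/\bar A_{22}=e^\gamma$ and

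$$A_{1,2}=\bar A^{1/2}(I\mp rX)\bar A^{1/2}\qquad\text{for some }r\in(0,1).$$

Thus $B=\bar A^{1/2}e^{\beta X}\bar A^{-1/2}$ with $\beta>0$. Let $H$ be the symmetric logarithm of $(e^{\beta X})^{\otimes j}$. The parallelogram law gives $\lambda_j=1+\|U\|^2$, where

$$U=(T_j-I)(T_j+I)^{-1}=(\bar A^{1/2})^{\otimes j}\tanh(H/2)\,(\bar A^{-1/2})^{\otimes j}.$$

Hence $\|U\|\le e^{\gamma j/2}$.

For the lower bound, use $\tanh(x/2)=2\int_0^\infty\sin(tx)/\sinh(\pi t)\,dt$ and $(e^{\mathrm it\beta X})_{12}=\mathrm i\sin\beta t$. For odd $j$, these give

$$|\langle e_1^{\otimes j},Ue_2^{\otimes j}\rangle|=2e^{\gamma j/2}\Big|\int_0^\infty\frac{\sin^j(\beta t)}{\sinh(\pi t)}dt\Big|.$$

Splitting at multiples of $\pi/\beta$ produces an alternating series with decreasing terms. The integral is therefore at least

$$\int_0^{\pi/\beta}\sin^j(\beta t)\Big(\frac1{\sinh(\pi t)}-\frac1{\sinh(\pi t+\pi^2/\beta)}\Big)dt\ge cj^{-1/2}.\qquad∎$$

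**Proof of Corollary 1.** The first row follows from Theorem 1, the upper bound in Theorem 2, and Theorem 3(b). The other rows follow from Theorems 2 and 3, using $M\sqrt k=o(k)$ and letting $\varepsilon\downarrow0$. For the last row, take $j=\lfloor(1-\varepsilon)k\rfloor$ in Theorem 3(a). The required frequency is realizable because $n\kappa^{-j/2}\to\infty$.

For the final claim, fix $L/M^2$ at a large constant. Then $k$ is a constant multiple of $L$, and $CM\sqrt k\le\frac12\log\Lambda(k/2)$ for large $n$. Apply Theorem 2 with $\varepsilon=1/2$. ∎

### A.8 Proof of Theorem 4

**The design and the priors.** It suffices to treat $M=c_0L$. Let

$$m=\lfloor\tfrac13\log_2n\rfloor,\qquad \eta=\min(\tfrac18,\tfrac12\log\kappa),\qquad\delta=\eta/m.$$

Let $N_i$ count the ones among the last $m$ binary digits of $i$, and set $\Sigma_i=\bar\sigma e^{-2\delta N_i}I$.

Let $w$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with $m$ uniform densities on $[-1/(2m),1/(2m)]$. It is even, takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi(u)=w(u)\sin(\pi u/\delta)$, which is odd.

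Fix a small constant $b_0>0$. For $b\in[0,1]$, let $G_b$ be the law of $Me^{U-4}e_1$, where $U$ has density $(2+bb_0\chi)/16$ on $[-4,4]$.

**The pooled samples are close.** Each $Y_i$ is generated from $V_i=U_i+\delta N_i$ by the same Markov kernel. It is therefore enough to compare the unordered $V_i$. Their densities dominate $\psi=\mathbf 1_{[-3,3]}/16$. Their perturbations $h_i=b_0\chi(\cdot-\delta N_i)/16$ are supported in $[-3,3]$.

Let $\mathsf S$ denote translation by $\delta$. Over $2^m$ consecutive indices, the average of $\chi(\cdot-\delta N_i)$ is

$$\Big(\frac{I+\mathsf S}2\Big)^m\chi=\sin(\pi\,\cdot/\delta)\,\Big(\frac{I-\mathsf S}2\Big)^mw .$$

Apply one factor $(I-\mathsf S)/2$ to each uniform density in $w$. Each result has $L^1$ norm $\eta$, so the display is bounded by $\eta^m\le8/n$. The last incomplete block contains at most $n^{1/3}$ indices. Thus $\bar h=\operatorname{avg}_ih_i$ satisfies $|\bar h|\le Cn^{-2/3}$.

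Lemma 3 with $g_i=\bar h$ bounds the total variation distance by $Cn^{-1/6}+Cb_0$. This is at most $1/2$ for small $b_0$ and large $n$.

**The scores differ.** Consider $x$ for which $u(x)=4+\log(x/M)$ lies in $[-1/2,1/2]$. The phase $\Phi=\pi u/\delta$ satisfies $\xi:=\Phi'\asymp1$ and $\Phi''=O(1/L)$ there.

Let $f_b$ be the density of the first coordinate under $G_b*\mathcal N(0,\sigma^2I)$, where $\sigma^2\in[\underline\sigma,2\bar\sigma]$. Linearizing $\Phi$ inside the Gaussian convolution gives, uniformly,

$$8xf_b(x)=1+\tfrac{bb_0}2e^{-\sigma^2\xi^2/2}\sin\Phi+o(1),\qquad 8xf_b'(x)=\tfrac{bb_0}2\,\xi e^{-\sigma^2\xi^2/2}\cos\Phi+o(1).$$

The two scores thus differ by at least $c|\cos\Phi|-o(1)$ on an interval of length of order $L$. Both densities are at least $c/L$ on this interval. Hence $D^2\ge c$, and the first claim of Lemma 4 gives the lower bound.

**Consistency when $M=o(L)$.** Enlarge $M$ if necessary so that $M\ge\sqrt L$. Let $J=\lfloor c_1L\rfloor$, with $c_1>0$ small.

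The Hermite tensor $\mathsf H_j(y)=\mathbb E(y+\mathrm iZ)^{\otimes j}$ satisfies $\mathbb E\operatorname{avg}_i\mathsf H_j(Y_i)=S_jm_j(G^*)$. Also $\mathbb E|\mathsf H_j(Y_i)|^2\le(CM)^{2j}$ for $j\le J$. The pooled statistics $\hat m_j=S_j^{-1}\operatorname{avg}_i\mathsf H_j(Y_i)$ therefore obey

$$\mathbb E\max_{j\le J}|\hat m_j-m_j(G^*)|/M^j\le C^J/\sqrt n .$$

Choose $\check G\in\mathcal P_M$ minimizing $\max_{j\le J}|\hat m_j-m_j(G)|/M^j$.

By Jackson's theorem, every 1-Lipschitz function on the cube is uniformly within $CM/J$ of a polynomial of degree $J$. Combining this with the coefficient bound preceding (6) gives, for the Wasserstein distance $\mathsf W=W_1(\check G,G^*)$,

$$\mathbb E\mathsf W\le CM/J+MC^J/\sqrt n\to0 .$$

Write $f=f_{G^*,\tau\Sigma_i}$, $\check f=f_{\check G,\tau\Sigma_i}$ and $s=\nabla\log f$. Gaussian smoothing gives $\|\check f-f\|_1+\|\nabla\check f-\nabla f\|_1\le C\mathsf W$. Let $\hat s_i$ be the projection of $\nabla\log\check f$ onto the ball of radius $T\ge1$.

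Where $|s|\le T$, splitting according to whether $\check f\ge f/2$ gives

$$|\hat s_i-s|^2f\le CT^2(|\check f-f|+|\nabla\check f-\nabla f|).$$

Where $|s|>T$, we have $|\hat s_i-s|^2\le4|s|^4/T^2$. Moreover $\int|s|^4f\le C$, because the score is a conditional expectation of a Gaussian vector with bounded covariance.

The risk is thus at most $C(T^2\,\mathbb E\mathsf W+T^{-2})$, uniformly over designs and priors. Let $T\to\infty$ slowly. ∎
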